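\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonconvergence and Triply Exponential Complexity\\ of Mesh Adaptive Direct Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study OrthoMADS, the standard deterministic instance of mesh adaptive direct search, on Lipschitz objectives such as those arising in bilevel optimization. The method is commonly credited with convergence to Clarke stationary points, but that guarantee assumes that the poll directions are dense along a convergent subsequence. We show that both the assumption and the conclusion can fail. With opportunistic polling ordered by the last successful step, in every sufficiently large dimension $n$ there is a Lipschitz, coercive, positively homogeneous objective on which no accumulation point is Clarke stationary. With complete polling, we prove the Clarke guarantee without a density assumption. We also determine its worst-case cost: reaching a Goldstein stationary point of inverse polynomial accuracy takes $2^{2^{n^{\Theta(n)}}}$ iterations. A lower bound on the frame size, previously proposed to handle inexact lower-level solutions, restores a singly exponential guarantee for every polling order.
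\end{abstract}

\section{Introduction}

Bilevel optimization (BO) is a natural source of nonsmooth blackbox objectives. Consider
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}\ F(x):=f(x,y(x)),\qquad y(x)=\arg\min_{z\in Z}g(x,z),
\end{equation}
where the lower-level solution is unique. If $y(x)$ is computed within a fixed error $\varepsilon$ and $f$ is $L_f$-Lipschitz in $y$, one has access to a function $\tilde F$ with $|\tilde F-F|\le L_f\varepsilon$.

Diouane, Kungurtsev, Rinaldi and Zeffiro~\cite{DKRZ} adapted mesh adaptive direct search (MADS)~\cite{AD} to this setting. They bound the frame size from below to cope with the error, and they measure progress by Goldstein stationarity. Their analysis inherits two gaps from the theory of standard MADS. The nonsmooth guarantee~\cite[Theorem 4.1]{DKRZ} assumes that the poll directions are dense along a convergent subsequence of unsuccessful iterations. Moreover, as they point out, no complexity estimate is available for MADS.

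The density assumption concerns the run, and not only the generator of directions: a direction counts only if it is polled near the limit point and the poll fails. In this work we ask whether MADS approaches stationarity when nothing is assumed about the run, and how long this takes. We answer both questions for OrthoMADS~\cite{Ortho}.

\subsection{Previous Work}

Audet and Dennis~\cite{AD} proved that a refined point of MADS is Clarke stationary if its refining directions are dense. OrthoMADS~\cite{Ortho} ties the Halton sequence~\cite{Halton} to the mesh size, so that the directions of the unsuccessful polls at record mesh sizes are dense. This suffices when the iterates converge. The method was implemented in NOMAD~\cite{NOMAD}, together with opportunistic polling and a speculative search.

Failures of other direct-search methods are known. They concern the Nelder--Mead method~\cite{McK}, pattern search with finitely many directions~\cite{Audet}, discontinuous objectives~\cite{ABB}, and probabilistic direct search with too small a probability of descent~\cite{HZ}. Complexity bounds are known for direct search with sufficient decrease on smooth objectives~\cite{Vicente}, and in expectation for a nonsmooth stochastic scheme with extrapolation~\cite{PRS}.

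For general algorithms, Goldstein stationarity has polynomial randomized complexity~\cite{KS}. Its deterministic complexity is exponential in $n$~\cite{DY,Korn}, and a single exponential suffices~\cite{DY}. As in those lower bounds, we fix a run first and interpolate an objective afterwards. Our interpolant is a McShane extension~\cite{McS}, and the idea of keeping differences of sampled points away from one descent direction appears in~\cite{DY}. The argument there selects this direction by a union bound, which limits it to exponentially many points. Our runs are infinite or triply exponential, and their poll directions come close to every direction.

\subsection{Contributions}
We obtain the following results.
\begin{itemize}
\item OrthoMADS with opportunistic polling, ordered by the last successful step, can have bounded iterates and no Clarke stationary accumulation point on a Lipschitz objective (Theorem~\ref{th:main}). The evaluations are exact, and the result holds with or without the speculative search.
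\item With complete polling and no search step, every refined point is Clarke stationary. We also give what is, to our knowledge, the first complexity bound for this method (Theorem~\ref{th:upper}).
\item This bound is triply exponential in $n$, and all three exponentials are necessary (Corollary~\ref{cor:tight}).
\item A frame lower bound as in~\cite{DKRZ} gives a singly exponential bound, for any polling order, any search step and an inexact oracle (Theorem~\ref{th:floor}).
\end{itemize}

\section{Background and Preliminaries}

Throughout, $n\ge2$, $\hat x=x/\n x$, and $\partial F$ is the Clarke subdifferential~\cite{Clarke}. A point $x$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if the convex hull of $\bigcup_{\n{y-x}\le\delta}\partial F(y)$ contains a vector of norm at most $\epsilon$.

\begin{assumption}\label{as:lip}
$F$ is $L_F$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:level}
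The set $\{x: F(x)\le F(x_0)+2L_f\varepsilon\}$ lies within distance $R$ of $x_0$.
\end{assumption}

We take $\varepsilon=0$ until Section~\ref{s:floor}.

\begin{remark}
Every function $F$ arises from~\eqref{eq:pb} with $f(x,y)=y$, $Z=\R$ and $g(x,z)=(z-F(x))^2$. Our examples are therefore BO problems with a scalar, strongly convex lower level.
\end{remark}

\subsection{Algorithm}

We recall the construction of~\cite{Ortho}. Let $p_1<p_2<\dots$ be the primes, so that $p_n\le n^2$. If $t=\sum_a b_ap^a$ in base $p$, put $u_{t,p}=\sum_a b_ap^{-a-1}$. Define $w_t\in[-1,1]^n$ by $w_{t,i}=2u_{t,p_i}-1$. For $w\ne0$, the Householder columns
\[
h_i(w)=e_i-2\hat w_i\,\hat w,\qquad i=1,\dots,n,
\]
form an orthonormal basis. Given an \emph{index} $t\ge1$ and a \emph{level} $\ell\in\Z$, let $q_{t,\ell}\neq0$ be the longest of the vectors $\mathrm{round}(\alpha\hat w_t)$, $\alpha\ge0$, whose norm is at most $2^{|\ell|/2}$. The frame size at level $\ell$ is $2^{-\ell}$.

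\medskip\noindent\textbf{Algorithm 1 (OrthoMADS).} Choose $x_0$ and an integer seed $1\le t_0\le n^2$, for instance $t_0=p_n$. Set $\ell_0=0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item If $\ell_k\ge\ell_j$ for all $j<k$, set $t_k=t_0+\ell_k$ (a \emph{record} iteration). Otherwise set $t_k=1+\max_{j<k}t_j$ (a \emph{fresh} iteration).
\item \textbf{[Optional]} If iteration $k-1$ was successful, test the \emph{speculative point} $x_k+\nu(x_k-x_{k-1})$, where $\nu\in\{1,2,3,4\}$ is fixed. Skip the poll if this point decreases $F$.
\item With $q_k=q_{t_k,\ell_k}$, poll the points $x_k+\lambda_kd$ for $d\in D_k=\{\pm h_i(q_k)\}_{i\le n}$. The \emph{radius} is $\lambda_k=\min(1,4^{-\ell_k})\n{q_k}^2$.
\item If a point with value below $F(x_k)$ was found, accept it as $x_{k+1}$ and set $\ell_{k+1}=\ell_k-1$. Otherwise set $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+1$.
\end{enumerate}

\emph{Complete polling} accepts a best poll point. \emph{Dynamic polling} tests the directions in order of decreasing inner product with the last successful step, and accepts the first improvement. Ties, and the order before the first success, are arbitrary. A \emph{refined point} is the limit of a subsequence of unsuccessful iterates along which $\ell_k\to\infty$.

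\subsection{Properties of the directions}

\begin{lemma}\label{l:round}
Let $\eta_\ell=4\sqrt n\,2^{-\ell/2}$. If $\eta_{\ell_k}\le1$, then $(1-\eta_{\ell_k})2^{-\ell_k}\le\lambda_k\le2^{-\ell_k}$, and $\n{h_i(q_k)-h_i(w_{t_k})}\le\eta_{\ell_k}$ for all $i$.
\end{lemma}
\begin{proof}
Rounding moves a vector by at most $\sqrt n/2$. Taking $\alpha=2^{\ell_k/2}-\sqrt n/2$ shows that $\n{q_k}\ge2^{\ell_k/2}-\sqrt n$, which gives the first claim. The second follows from $\n{\hat q_k-\hat w_{t_k}}\le\sqrt n/\n{q_k}$ and $\n{h_i(w)-h_i(w')}\le2\n{\hat w-\hat w'}$.
\end{proof}

\begin{lemma}\label{l:halton}
\begin{enumerate}
\item The residues of $t$ modulo $p^a$ correspond bijectively to the intervals $[jp^{-a},(j+1)p^{-a})$ containing $u_{t,p}$. For $i\ge2$,
\[
|w_{t,i}|<p_i^{-a}\ \Longrightarrow\ p_i^a\mid 2t+1\ \Longrightarrow\ |w_{t,i}|\le p_i^{-a}.
\]
\item Let $\n v=1$ and $0<\zeta\le1$. Any $\lceil(8n^3/\zeta)^n\rceil$ consecutive indices include one with $\n{h_1(w_t)-v}\le\zeta$.
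\end{enumerate}
\end{lemma}
\begin{proof}
1. The residue and the interval each determine, and are determined by, the digits $b_0,\dots,b_{a-1}$. For odd $p$, the middle interval corresponds to $t\equiv(p^a-1)/2$.

2. Let $w^*$ be the normalization of $e_1-v$, or $e_2$ if $v=e_1$. Then $h_1(w^*)=v$. Let $a_i$ be minimal with $p_i^{a_i}\ge8\sqrt n/\zeta$. By the Chinese remainder theorem, any $\prod_ip_i^{a_i}\le(8n^3/\zeta)^n$ consecutive indices include one with $\n{w_t-w^*}\le\zeta/4$. Then $\n{\hat w_t-w^*}\le\zeta/2$, and the claim follows.
\end{proof}

\section{Complete polling}\label{s:upper}

In this section Algorithm 1 uses complete polling and omits step 2. The proofs also cover opportunistic polling that always tests $h_1(q_k)$ first. Fix $0<\delta\le1$ and $0<\epsilon\le L_F$, and put
\[
\zeta=\frac{\epsilon}{4L_F},\qquad W=\lceil(8n^3/\zeta)^n\rceil,\qquad H=4W,\qquad\kappa=\max\{n,L_F/\epsilon,1/\delta,R\}.
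\]
Let $\ell_*$ be the least level with $2^{-\ell_*}\le\delta/2$ and $\eta_{\ell_*}\le\zeta$. Put $\beta=\epsilon2^{-\ell_*}/(8H4^H)$ and $M_k=\max_{j\le k}\ell_j$. We first show that the method cannot leave a nonstationary point without a definite decrease.

\begin{lemma}\label{l:escape}
Let Assumption~\ref{as:lip} hold. If $x_k$ is not $(\delta,\epsilon)$-Goldstein stationary and $\ell_k\ge\ell_*+H$, then some $k'>k$ satisfies $F(x_{k'})\le F(x_k)-\beta$ and $M_{k'}<M_k+W$.
\end{lemma}
\begin{proof}
By separation, there is a unit vector $v$ with $\ip\xi v\le-\epsilon$ for all subgradients $\xi$ at points within $\delta$ of $x_k$. Let $k'\le\infty$ be minimal with $\sum_{k\le j<k'}2^{-\ell_j}\ge2^{-\ell_*}$. For $k\le j<k'$ we have $\n{x_j-x_k}<2^{-\ell_*}$ and $\ell_j\ge\ell_*$. Call such a $j$ \emph{good} if $\n{h_1(w_{t_j})-v}\le\zeta$. By Lemma~\ref{l:round} and the mean value theorem for $\partial F$, a good iteration satisfies
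\begin{equation}\label{eq:good}
F(x_j+\lambda_jh_1(q_j))\le F(x_j)-\tfrac\epsilon2\lambda_j\le F(x_j)-\tfrac\epsilon4\,2^{-\ell_j}.
\end{equation}
It is therefore successful, with at least this decrease.

The unsuccessful record iterations use consecutive indices, and they are the only iterations that increase $M_j$. None is good, so there are fewer than $W$ of them in $[k,k')$. Hence the levels stay below $M_k+W$, and $k'$ is finite. Also $k'-k\ge H$, because the frame size at most doubles at each iteration.

A successful iteration is followed by a fresh one. Thus any $H$ consecutive iterations in $[k,k')$ include at least $(H-W)/2\ge W$ fresh ones. The largest index used so far increases by one at a fresh iteration, and by at most one at a record iteration. These $H$ iterations therefore use $W$ consecutive indices, and one of them is good.

Split $[k,k')$ into blocks of length between $H$ and $2H$. In each block the frame sizes sum to at most $2H4^H$ times the frame size of a good iteration. Summing~\eqref{eq:good} over the blocks gives the claim.
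\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:lip} and~\ref{as:level} hold.
\begin{enumerate}
\item Refined points exist, and all of them are Clarke stationary.
\item One of the first $2^{2^{\kappa^{O(n)}}}$ iterates is $(\delta,\epsilon)$-Goldstein stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
The points accepted up to $x_N$ are distinct and lie in $x_0+4^{-M_N}\Z^n$. The number of failures exceeds the number of successes by $\ell_N$. Hence
\begin{equation}\label{eq:count}
N\le2\,(2R\,4^{M_N}+1)^n+M_N.
\end{equation}

1. By~\eqref{eq:count}, $M_N\to\infty$, so refined points exist. Suppose that one is not Clarke stationary. By outer semicontinuity of $\partial F$, it has a neighborhood with no $(\delta,\epsilon)$-Goldstein stationary point, for some $\delta,\epsilon>0$. Lemma~\ref{l:escape} then applies at infinitely many $k$, which contradicts the convergence of $F(x_k)$.

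2. Suppose that none of $x_0,\dots,x_N$ is $(\delta,\epsilon)$-Goldstein stationary. By Lemma~\ref{l:escape}, $F$ decreases by at least $\beta$ between the first visits to the levels $\ell_*+H+iW$ and $\ell_*+H+(i+1)W$. The total decrease is at most $L_FR$. Thus
\[
M_N\le\ell_*+H+W(L_FR/\beta+1)=2^{\kappa^{O(n)}},
\]
and~\eqref{eq:count} concludes the proof.
\end{proof}

\section{Worst-case objectives}\label{s:lower}

We now prescribe a run, and then build a positively homogeneous objective that produces it. For such an objective, a step is forced to succeed only if it points almost exactly at the origin. Our run travels back and forth between two places where this inward direction differs. It refines the mesh at a place where the next record polls miss the inward direction.

During the travel, the inward direction occasionally appears in a fresh poll. Dynamic polling will stop before testing it. Complete polling will test it, but only when the frame is doubly exponentially smaller than the steps that make up most of the travel. The main difficulty is to ensure that no other trial point lies directly between an iterate and the origin.

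In this section $n$ is sufficiently large, and $O(\cdot)$ hides absolute constants. Until the end of the proof of Theorem~\ref{th:main} we multiply all lengths by $n^{200}$, so the frame size at level $\ell$ is $n^{200}2^{-\ell}$. When this size is at most $16$, Lemma~\ref{l:round} holds with $\eta_\ell\le n^{-99}$. Set
\[
x_0=\tfrac13(e_1+\dots+e_9),\qquad\rho=n^{-6},\qquad c=10^{-3},\qquad B=\lceil n^{n/2}\rceil .
\]
Let $m_0$ be the first level with frame size at most $n^{-40}$, and let $\Lambda_0$ be this size.

We write $\vartheta(z,z')=\n{\hat z-\hat z'}$, which satisfies the triangle inequality. Let $P_X$ be the orthogonal projector onto $X^\perp$. If $\n X=1+o(1)$ and $z,z'$ are within $\omega\le1/2$ of $X$, then
\begin{equation}\label{eq:lin}
\vartheta(z,z')=\n{P_X(z-z')}/\n X+O(\omega^2).
\end{equation}

\subsection{Special indices}

Call $t$ \emph{radial} if one of the vectors $\pm h_i(w_t)$ is within $10\rho$ of $x_0$. The corresponding $i$ is unique, and we denote it by $i^*$.

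\begin{lemma}\label{l:radial}
Radial indices are at least $100B$, and any two differ by at least $100B$. If $t$ is radial and $i,j>9$ are distinct and different from $i^*$, then
\begin{equation}\label{eq:nonorth}
|\ip{h_i(w_{t-1})}{h_j(w_t)}|\ge n^{-5}.
\end{equation}
\end{lemma}
\begin{proof}
The vector $2\hat w_{t,i^*}\hat w_t$ is within $10\rho$ of one of $e_{i^*}\pm x_0$, which have norm at least $\sqrt{4/3}$. Hence $2|\hat w_{t,i^*}|\ge1$, and $|\hat w_{t,j}|\le10\rho$ for $j>9$, $j\ne i^*$. For these $j$ we get $|w_{t,j}|<1/p_j$, so $p_j\mid 2t+1$.

Thus $2t+1$, and the difference of two radial indices, each have at least $n-11$ distinct prime factors. Both are at least $(n-11)!>201B$.

Finally, $p_i$ and $p_j$ do not divide $2(t-1)+1$, so $|w_{t-1,i}|,|w_{t-1,j}|\ge n^{-2}$. The $j$th entry of $h_i(w_{t-1})$ then has modulus at least $2n^{-5}$, whereas $\n{h_j(w_t)-e_j}\le20\rho$.
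\end{proof}

Call $T$ \emph{$i$-suitable} if $|w_{T,i}|\le n^{-4}$, $|w_{T+2,i}|\ge n^{-2}$, and each of $w_T,w_{T+1},w_{T+2}$ has at least $10^4$ entries of modulus at least $1/2$ beyond its eleventh. In that case
\begin{equation}\label{eq:suit}
\n{h_i(w_T)-e_i}\le n^{-4},\qquad\n{h_j(w_{T+a})-e_j}\le0.04\quad(a=1,2,\ \text{all }j).
\end{equation}

\begin{lemma}\label{l:suit}
There is $Q=O(n^8)$ such that, for each $i$, any $Q$ consecutive indices include an $i$-suitable $T$ of either prescribed parity. If $i=10$ and a positive integer $A$ is given, we may also require $T+2A+1$ to be $11$-suitable.
\end{lemma}
\begin{proof}
Let $a$ be minimal with $p_i^a\ge2n^4$. For $i\ge2$, impose $p_i^a\mid2T+1$ and the parity; then $p_i\nmid2(T+2)+1$. For $i=1$, impose $T\equiv-2$ or $T\equiv1$ modulo $2^a$, according to the parity. Also impose $p_j\mid T$ for $10^4$ values $j\ne i$ in $[12,10^5]$. By Lemma~\ref{l:halton}, $T$ is $i$-suitable.

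For the last claim, impose the analogous conditions on $T+2A+1$, using disjoint primes. In all cases the moduli are coprime and have product $O(n^8)$.
\end{proof}

\subsection{The schedule}

The initial iterations with frame size above $n^{12}\Lambda_0$ are called \emph{preliminary}, and they all fail. The remaining iterations are grouped into \emph{bursts} $r=0,1,\dots$. Burst $r$ starts at a \emph{base point} $X_r$. It consists of consecutive failures (its \emph{descent}), followed by consecutive successes (its \emph{ascent}). Its last iteration is the \emph{peak}, whose frame size and step we denote by $\Lambda_r$ and $s_r$.

\paragraph{Targets.} Consider the polygonal curve that starts at $x_0$ and consists of \emph{stages} $j=1,2,\dots$. Stage $j$ is a long segment with displacement $(-1)^{j-1}\rho e_{10}$, followed by a short segment with displacement $\rho j^{-2}e_{11}$. The curve stays within $2\rho$ of $x_0$.

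Let $Y_0=x_0$, and let $Y_{r+1}$ lie on the curve at arclength $\Lambda_r/10$ beyond $Y_r$. The stage of burst $r$ is that of $Y_r$. Put $E_r=X_r-Y_r$, and obtain $E_r^\perp$ by setting entries $10$ and $11$ of $E_r$ to zero.

Let $i_r=11$ if $r\equiv0$ and $i_r=10$ if $r\equiv2\pmod 3$. Otherwise let $i_r\notin\{10,11\}$ maximize $|E_{r,i}|$. The peak will have an $i_r$-suitable index. It accepts the direction $\sigma_rh_{i_r}(q_k)$, where $\sigma_r=\pm1$ and $\sigma_rE_{r,i_r}\le0$. Thus
\begin{equation}\label{eq:peak}
s_r=\Lambda_r\big(\sigma_re_{i_r}+O(n^{-4})\big).
\end{equation}

\paragraph{Lengths of the bursts.} Choose an integer $A\in[5B,6B]$ such that $t_0+m_0+2A$ is $11$-suitable. Burst $0$ fails through level $m_0+A-1$, and succeeds at the levels $m_0+A,\dots,m_0$. Its peak index is $t_0+m_0+2A\le13B$, so it uses no radial index.

Suppose that the previous peak had index $T$ and level $m$, and that the record level is $M=m+A$. Let $T+G$ be the next radial index. We maintain $G\ge4B-Q$ and use three kinds of burst.
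\begin{itemize}
\item An \emph{ordinary} burst is used when $G\ge5B$. It has $b$ failures and $b$ successes, with $B\le2b\le B+Q$.
\item A \emph{crossing} burst is used when $G<5B$. It has $b$ failures and $b$ successes, with $7B\le2b\le7B+Q$.
\item A \emph{dive} may replace an ordinary burst when $r\equiv0\pmod3$ and $G\ge20B$. It fails at the levels $m-1,\dots,M$, and succeeds at the levels $M+1,\dots,m+1$.
\end{itemize}
In the first two kinds $b<A$, so all iterations are fresh. We use Lemma~\ref{l:suit} to make the peak index $T+2b$ $i_r$-suitable, with the additional requirement when $i_r=10$.

A dive has $2A+1$ fresh iterations, so its peak index is $11$-suitable. It also has two record iterations, with indices $t_0+M$ and $t_0+M+1$; these are below the largest index already used. It raises $m$ and $M$ by one, and so halves the peak frame size.

A fresh radial index occurs only in a crossing burst. We call that iteration \emph{critical}, and write $d^*$ for its poll direction close to $-x_0$. Since $b+2\le G<2b-2B$, the critical iteration and its predecessor belong to the ascent, and their radii are at most $4^{-B}\Lambda_r$.

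After a crossing burst $G\ge90B$, and each ordinary burst reduces $G$ by between $B$ and $B+Q$. Hence the invariant on $G$ holds, and a dive is always possible within $30$ bursts.

We make exactly one dive per stage. At most one of its two record indices is radial. Consider the points at one quarter and three quarters of the long segment. Their normalizations are at least $0.49\rho$ apart. So one of them, say $Y$, has $\hat Y$ at distance at least $\rho/5$ from all vectors $\pm h_i(w_t)$ of both record indices. We dive at the first opportunity after the target passes $Y$. In stage $j$ we then have $\Lambda_r\le2^{1-j}\Lambda_0$.

\paragraph{Free iterations.} A successful iteration other than a peak is \emph{free}. At a free iteration $k$ of burst $r$, call $d\in D_k$ \emph{admissible} if $|d_{10}|,|d_{11}|,|\ip d{\hat X_r}|\le0.01$ and the following holds:
\begin{itemize}
\item if $k+1$ is critical, then $d=\pm h_i(q_k)$ with $i>9$, $i\ne i^*$, and $\ip d{d^*}\le0$;
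\item if $k$ is critical, then $\ip d{x_k-x_{k-1}}>0$;
\item otherwise, $\ip d{E_r^\perp}\le0$.
\end{itemize}
Every free iteration will accept an admissible direction. There are always at least $n-O(1)$ of them, by Parseval's identity and, in the critical case, by~\eqref{eq:nonorth}. The next two lemmas hold whichever admissible directions are chosen.

\begin{lemma}\label{l:track}
We have $|E_{r,10}|+|E_{r,11}|=O(\Lambda_r)$ and $\n{E_r}=O(\sqrt n\Lambda_r)$. Every poll direction $d$ of burst $r$ satisfies $\n{P_{X_r}d}\ge\rho/10$, except for $\pm d^*$ at a critical iteration.
\end{lemma}
\begin{proof}
Consider bursts with a common peak frame size $\Lambda$. The free steps of a burst have total length at most $\Lambda$. For $i\in\{10,11\}$, apart from peaks with $i_r=i$, a burst changes $E_{r,i}$ by at most $0.12\Lambda$. Thus $i_r=i$ implies
\[
|E_{r+3,i}|\le\max\{|E_{r,i}|-0.64\Lambda,\ 1.36\Lambda\}.
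\]

Next, $\n{X_{r+1}-X_r}\le2\Lambda$. By admissibility and~\eqref{eq:peak},
\[
\ip{E_r^\perp}{X_{r+1}-X_r}\le\Lambda\n{E_r^\perp}\big(O(n^{-4})-\chi_r/\sqrt n\big),
\]
where $\chi_r=1$ if $r\equiv1\pmod3$, and $\chi_r=0$ otherwise. The two steps with a different sign rule have length at most $4^{-B}\Lambda$ and are absorbed in the error term. If $\n{E_r^\perp}\ge20\sqrt n\Lambda$, expanding the square gives
\[
\n{E_{r+1}^\perp}\le\n{E_r^\perp}+(0.11-\chi_r)\Lambda/\sqrt n .
\]
So whenever $\n{E_r^\perp}\ge21\sqrt n\Lambda$, it decreases by at least $\Lambda/(2\sqrt n)$ in three bursts.

A dive halves $\Lambda$, and these inequalities restore the error bounds within $O(n)$ bursts. Dives are more than $n^{30}$ bursts apart, which proves the first claim.

For the second claim, a unit vector $d$ satisfies $\n{P_Xd}\ge\min_\pm\n{d\pm\hat X}/\sqrt2$. We have $\n{\hat X_r-x_0}\le3\rho$, which handles all directions except the distinguished pair of a radial index. At the record iterations of a dive, this pair is handled by the choice of $Y$.
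\end{proof}

The \emph{trial points} of an iteration are its $2n$ poll points, evaluated or not, and its speculative point if the previous iteration succeeded. A trial point of iteration $k$ is within $3.1\lambda_k$ of the base point of its burst.

Let $C\ge100$ be a large absolute constant. Call bursts $r\le r'$ \emph{near} if $\n{Y_r-Y_{r'}}\le C\Lambda_r$; for $r=0$, use the threshold $n^{13}\Lambda_0$ instead.

\begin{lemma}\label{l:near}
Let $z,z'$ be trial or base points of bursts $r\le r'$.
\begin{enumerate}
\item Each burst is near $O(1)$ earlier bursts. If $r,r'$ are near, then $\Lambda_r\le2\Lambda_{r'}$ and $\n{z-z'}=O(n^{13}\Lambda_{r'})$.
\item If $r,r'$ are not near, then $\vartheta(z,z')\ge\frac12\n{Y_r-Y_{r'}}$ and $\n{z-z'}=O(\sqrt n)\n{Y_r-Y_{r'}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If burst $r$ is in stage $j$, the short segments of stages $j$ and $j+1$ are longer than $n^{30}\Lambda_r$. So the arc between near targets contains no complete short segment. It is then monotone in both coordinates, and has length at most $\sqrt2\n{Y_r-Y_{r'}}$. It spans at most one dive, and $O(1)$ bursts if $r\ge1$. The distance bound follows from Lemma~\ref{l:track}.

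2. Let $\Pi$ project onto coordinates $10$ and $11$. We have $\Pi\hat Y=\Pi Y/\sqrt{1+\n{\Pi Y}^2}$ on the curve, so $\n{\Pi\hat Y_r-\Pi\hat Y_{r'}}\ge0.9\n{Y_r-Y_{r'}}$. For $r\ge1$, Lemma~\ref{l:track} gives
\[
\n{\Pi\hat z-\Pi\hat Y_r}=O(\Lambda_r+\rho\sqrt n\Lambda_r)=O(\Lambda_r).
\]
For $r=0$ the bound is $O(n^{12}\Lambda_0)$. The same estimates apply to $z'$, and the first inequality follows for large $C$. The second follows from Lemma~\ref{l:track}.
\end{proof}

\subsection{Choice of the free steps}

Two sets of poll points can nearly coincide in projection at many points only if they have similar radii and nearly the same projected center.

\begin{lemma}\label{l:collide}
Let $P=P_X$, $u\in\R^n$ and $\mu>0$. Let $D$ and $D'$ each consist of an orthonormal basis and its negative. Suppose that $\mu\notin(0.6,1.5)$ or $\n{Pu}\ge6c$. Then only $O(1)$ vectors $d\in D$ satisfy $\n{P(u+d-\mu d')}\le3c$ for some $d'\in D'$.
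\end{lemma}
\begin{proof}
Call $d$ \emph{flat} if $|\ip d{\hat X}|\le0.01$. Each of $D,D'$ has $O(1)$ nonflat elements. The projections of two distinct flat elements of one set are at distance between $1.39$ and $2$. In particular, each $d'$ is matched with at most one flat $d$. It thus suffices to bound the number $a$ of matched pairs in which both vectors are flat.

If $a\ge2$, subtracting two pairs gives $1.39\le2\mu+6c$ and $1.39\mu\le2+6c$. Hence $\mu\in(0.6,1.5)$, and $\n{Pu}\ge6c$. An average of $a$ distinct elements of $D$, or of $D'$, has norm at most $a^{-1/2}$. Choosing one partner for each matched $d$ and averaging gives $6c\le3c+2.5/\sqrt a$, where $a$ now counts the matched $d$. This bounds their number.
\end{proof}

From now on, trial points of preliminary iterations are excluded unless we mention them.

\begin{lemma}\label{l:choice}
Admissible directions can be chosen so that the following hold for all nonpreliminary $k$.
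\begin{itemize}
\item[(A)] If $k$ is successful, then $\vartheta(x_{k+1},x_j)\ge100c\lambda_k$ for $j\le k$. Moreover, $\vartheta(x_{k+1},z)\ge c\lambda_k$ for every other trial point $z$ of the iterations up to $k$.
\item[(B)] If $z$ is a trial point of iteration $k$ and $j\le k$, then $\vartheta(z,x_j)\ge\rho\lambda_k/20$. The only exception is when $k$ is critical, $j=k$ and $z=x_k\pm\lambda_kd^*$.
\end{itemize}
\end{lemma}
\begin{proof}
When $x_j=x_k$, property (B) holds for any admissible choices. For poll points this follows from Lemma~\ref{l:track} and~\eqref{eq:lin}. For speculative points it holds because every accepted step keeps at least $0.9$ of its length under projection. This proves (B) through the first successful iteration.

Let $k$ be a free iteration of burst $r$. Write $X=X_r$, $P=P_X$, $\lambda=\lambda_k$ and $\Lambda=\Lambda_r$. Assume (A) before $k$, and (B) up to $k$. If $k+1$ is the peak, assume also that
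\begin{equation}\label{eq:C}
\vartheta(x_k+s_r,x_j)\ge40c\lambda_k\qquad(j\le k).
\end{equation}
Note that $s_r$ is known from the start of the burst.

The \emph{old} points are $x_0$ and the trial points up to iteration $k$. Choosing $d\in D_k$ determines the following \emph{new} points:
\begin{itemize}
\item $x_{k+1}$ and the trial points of iteration $k+1$;
\item if $k+2$ is the peak, the auxiliary point $x_{k+1}+s_r$;
\item if $k+1$ is the peak, $x_{k+2}=x_{k+1}+s_r$ and the trial points of the twelve iterations after the peak.
\end{itemize}
All new points are within $20\lambda$ of $X$ in the distance $\vartheta$. We show that some admissible $d$ gives (A), (B) and the next instance of~\eqref{eq:C} for them.

This suffices for the induction. Indeed, the remaining trial points centered at a new base point $X_{r+1}$ have radius at most $2^{-11}\Lambda$. Against earlier iterates, they satisfy (B) by (A) for $X_{r+1}$.

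\emph{Step 1: comparisons with the same poll and among new points.} If $d\ne d'$ belong to one poll and $|\ip d{\hat X}|\le0.35$, then $\ip{P(d-d')}d\ge0.3$. This separates an accepted point, free or peak, from the other points of its poll. As noted above, it is also separated from its predecessor. Likewise, the auxiliary point is separated from $x_{k+1}$.

Suppose now that $k+1$ is the peak, with index $T$, and write $i=i_r$. The points $x_{k+2}$ and $x_{k+1}+\nu\lambda d$ have projections within $0.3\lambda$ for at most one admissible $d$, which we discard. It remains to compare $x_{k+1}$ with the trial points after the peak. For the speculative point the difference is $(1+\nu)s_r$, which is harmless. For poll points it is $s_r+\lambda'd'$, and we use~\eqref{eq:suit}, \eqref{eq:peak} and $\n{\hat X}_\infty\le0.34$.
\begin{itemize}
\item At frame size $2\Lambda$ we have $\n{Pd'}\ge0.89$, so $\n{P(s_r+\lambda'd')}\ge0.7\Lambda$.
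\item At frame size at most $\Lambda/2$, this norm is at least $0.4\Lambda$.
\item At frame size $\Lambda$, it is at least $\Lambda$ unless $d'=-\sigma_rh_i(q_{k+3})$. For that direction,
\[
s_r+\lambda'd'=\sigma_r\Lambda\big(2\hat w_{T+2,i}\,\hat w_{T+2}+O(n^{-4})\big).
\]
By suitability, this vector has an entry beyond the eleventh of modulus at least $(1-o(1))n^{-3}\Lambda$. The same entry of $\hat X$ is $O(\sqrt n\Lambda)$. The projection therefore has norm at least $n^{-3}\Lambda/2$.
\end{itemize}
By~\eqref{eq:lin}, these bounds give (B).

\emph{Step 2: few old iterations matter.} An old point $z$ with $\vartheta(z,X)\ge30\lambda$ is far enough from all new points. This applies to:
\begin{itemize}
\item points of bursts that are not near $r$, by Lemma~\ref{l:near};
\item points of the current descent with radius at least $600\lambda/\rho$, by (B);
\item all points of earlier bursts other than $X$, if $\lambda\le c\Lambda/40$, by (A) for $X$.
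\end{itemize}
Among the remaining old points, those with radius at most $c\lambda/4$ are within $c\lambda$ of one of $O(1)$ base points. The others come from $O(\log n)$ iterations, since a burst visits each level at most twice.

List these iterations. List also the base points just mentioned, and the centers, accepted points (up to $x_k$) and speculative points of the listed iterations. Everything listed is within $n^{15}\lambda$ of $X$, so~\eqref{eq:lin} applies with error $O(n^{-10}\lambda)$.

\emph{Step 3: counting.} It now suffices to ensure the following, with distances measured after applying $P$.
\begin{itemize}
\item[(a)] Each new iterate, speculative point or auxiliary point is more than $0.3\lambda$ from each listed point.
\item[(b)] Each new iterate is more than $3c\lambda$ from the poll points of each listed iteration, apart from the comparison of $x_{k+1}$ with poll $k$ made in Step 1.
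\item[(c)] Each new poll point is more than $3c\lambda$ from each listed iterate.
\end{itemize}
Counting a whole poll as one object, these are $O(\log n)$ requirements. We claim that each excludes $O(1)$ admissible directions.

A new point in (a) has the form $y+\mu\lambda d$, where $\mu\ge1$ and $y$ does not depend on $d$. Distinct admissible directions give projections at least $1.39\lambda$ apart, so at most one is excluded.

For (b) and (c) we divide by $\lambda$ and apply Lemma~\ref{l:collide}. Its hypothesis on $\mu$ holds unless the poll concerned has level $\ell_k$. In that case we need the projected offset to be at least $6c\lambda$, and there are three possibilities.
\begin{itemize}
\item For $x_{k+1}$ and an earlier poll $j$ of level $\ell_k$, the offset is $x_k-x_j$. Polls with a common center have distinct levels, so $x_j\ne x_k$. Property (A) for the step that created $x_k$ gives $\vartheta(x_k,x_j)\ge49c\lambda$.
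\item For $x_{k+2}$ and an old poll $j$, the offset is $x_k+s_r-x_j$, and~\eqref{eq:C} applies.
\item A new poll of level $\ell_k$ is centered at $x_{k+2}$. Its offset from an old iterate $x_j$ is again $x_k+s_r-x_j$.
\end{itemize}
Thus $O(\log n)$ of the $n-O(1)$ admissible directions are excluded, and a valid choice exists.
\end{proof}

\subsection{The objective and the main result}

Fix a run as in Lemma~\ref{l:choice}. We assign values $\tau$ to its points in two ways, starting in both from $\tau(x_0)=1$.
\begin{itemize}
\item In \emph{version 1}, a success in stage $j$ sets $\tau(x_{k+1})=\tau(x_k)-j^{-2}\lambda_k$.
\item In \emph{version 2}, the decrease at critical iterations is $3\lambda_k$ instead, and we keep only the stages $j\le2^B$.
\end{itemize}
A trial point $z$ of iteration $k$ that is not accepted receives $\tau(z)=\tau(x_k)$.

\begin{lemma}\label{l:sep}
In both versions, $3/4\le\tau\le1$. Let $x$ be an iterate, and let $z$ be another iterate or trial point. Apart from the exception in \textup{(B)},
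\begin{equation}\label{eq:sep}
\vartheta(z,x)\ge n^{-27}\big(\n{z-x}+|\tau(z)-\tau(x)|\big).
\end{equation}
\end{lemma}
\begin{proof}
A burst in stage $j$ decreases $\tau$ by $O(j^{-2}\Lambda_r)$. In version 2 this uses $4^{-B}\le j^{-2}$.

Give stage $j$ of the curve the weight $j^{-2}$. The weighted length of any arc is at most a constant times the distance between its endpoints. Indeed, an arc without a complete short segment is monotone in both coordinates. An arc from stage $j$ to stage $j'$ that contains one has weighted length $O(\rho\sum_{i=j}^{j'}i^{-2})$, and advances by at least a fixed fraction of $\rho\sum_{i=j}^{j'}i^{-2}$ along $e_{11}$.

Consequently, the values in bursts $r\le r'$ differ by $O(\n{Y_r-Y_{r'}}+\Lambda_r)$. This is $O(\rho)$, which proves the first claim. With Lemma~\ref{l:near}, it also proves~\eqref{eq:sep} for points generated in bursts that are not near.

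For near bursts, let $y^+$ be the later generated of $z$ and $x$, and let $y^-$ be the other. Let $y^+$ be generated in burst $r$ with radius $\lambda$. By (A) or (B), $\vartheta(z,x)\ge\rho\lambda/20$. If $y^-$ is $X_r$, or is generated in the ascent of burst $r$, the bracket in~\eqref{eq:sep} is $O(\lambda)$ and we are done.

Otherwise, let $\lambda'$ be the radius of $y^-$ if it belongs to the descent of burst $r$, and let $\lambda'=\Lambda_r$ if it belongs to an earlier burst. By (B) or (A) respectively, $\vartheta(y^-,X_r)\ge\rho\lambda'/20$. Hence
\[
\vartheta(z,x)\ge\max\{\rho\lambda/20,\ \rho\lambda'/20-5\lambda\}\ge\rho^2\max\{\lambda,\lambda'\}/4000 .
\]
The bracket in~\eqref{eq:sep} is $O(n^{13}\max\{\lambda,\lambda'\})$ by Lemma~\ref{l:near}, which completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Let $n$ be sufficiently large, and let $\delta=\epsilon=n^{-300}$. For every seed $t_0\le n^2$ there are a point $x_0$ and two $1$-Lipschitz, positively homogeneous functions $F_1,F_2\ge n^{-51}\n\cdot$. They satisfy Assumption~\ref{as:level} with $R=1$, and their only Clarke stationary point is the origin. With or without the speculative search, Algorithm 1 behaves as follows.
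\begin{enumerate}
\item With dynamic polling on $F_1$, we have $\ell_k\to\infty$ and $F_1(x_k)\ge\frac34F_1(x_0)>0$ for all $k$. No iterate is $(\delta,\epsilon)$-Goldstein stationary, and no accumulation point is Clarke stationary.
\item With complete polling on $F_2$, none of the first $2^{2^{n^{n/2}}}$ iterates is $(\delta,\epsilon)$-Goldstein stationary or has value below $\frac34F_2(x_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each version, put $K=n^{50}$ and define
\[
F(z)=\inf_x\Big\{\frac{\tau(x)}{\n x}\n z+K\big\|z-\n z\,\hat x\big\|\Big\},
\]
where $x$ ranges over the prescribed iterates. Since $\tau(x)/\n x\in[1/2,2]$, the function $F$ is positively homogeneous and $(2K+2)$-Lipschitz, and $F(z)\ge\n z/2$.

\emph{Values at the prescribed points.} For an iterate or trial point $z$, the term indexed by $x$ is at least
\[
\tau(x)-2\n{z-x}+\tfrac K2\vartheta(z,x).
\]
This is at least $\tau(z)$ whenever~\eqref{eq:sep} holds. Hence $F=\tau$ at all iterates. Moreover, $F(z)\ge F(x_k)$ at every trial point of iteration $k$ that is not accepted, except possibly at $x_k\pm\lambda_kd^*$.

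For these two points, only the term $x=x_k$ remains to be checked. The point $x_k-\lambda_kd^*$ has larger norm than $x_k$, so its value is also at least $F(x_k)$. The other satisfies
\begin{equation}\label{eq:inward}
F(x_k+\lambda_kd^*)\ge F(x_k)-2\lambda_k .
\end{equation}

\emph{Preliminary iterations.} Let $z=x_0+\lambda_kd$ be a preliminary trial point. If the frame size exceeds $16$, then $\lambda_k\ge8$. This follows from Lemma~\ref{l:round} when $2^{\ell_k}\ge64n$, and from $\n{q_k}\ge1$ otherwise. So $F(z)\ge7/2$.

If the frame size is at most $16$, the index satisfies $2\le t\le2n^2$. Each $u_{t,p}$ differs from $1/2$ and has denominator at most $pt$, so $|w_{t,i}|\ge1/(p_it)$. It follows that entry $12$ or entry $13$ of $d$ has modulus at least $n^{-8}$. These entries are $O(\sqrt n\Lambda_0)$ for all iterates, whereas $\lambda_k\ge n^{12}\Lambda_0/2$ and $\n z\le17$. Thus $\vartheta(z,x)\ge n^{-38}$ for every iterate $x$. Also $\n z\ge\max\{1-\lambda_k,n^{-8}\lambda_k\}\ge n^{-9}$, so $F(z)\ge n^3$. All preliminary iterations therefore fail.

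\emph{The algorithm follows the run.} At a noncritical iteration, no trial point improves on $x_k$ except the prescribed one, if there is one. Every polling rule then behaves as prescribed.

At a critical iteration, the only possible competitor of the prescribed direction $d$ is $d^*$. By admissibility,
\[
\ip d{x_k-x_{k-1}}>0\ge\ip{d^*}{x_k-x_{k-1}},
\]
so dynamic polling accepts $d$ before testing $d^*$. In version 2, complete polling also accepts $d$, by~\eqref{eq:inward} and $F(x_{k+1})=F(x_k)-3\lambda_k$.

In version 1 the run is infinite, and $\ell_k\to\infty$ because $\Lambda_r\to0$. Version 2 includes stage $j=2^B$, which contains at least $2^j$ bursts.

\emph{Stationarity.} Restore the original unit of length, and divide $F$ by $2K+2$. By homogeneity the run is unchanged up to scale. Now $F$ is $1$-Lipschitz, $F\ge n^{-51}\n\cdot$, and $\n{x_k}\ge n^{-200}/2$. The initial level set lies in the ball of radius $2\n{x_0}$ about the origin.

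Euler's identity $\ip\xi y=F(y)$ holds for gradients, and hence for all $\xi\in\partial F(y)$. So no nonzero point is Clarke stationary. If $\n{y-x_k}\le\delta$ and $\xi\in\partial F(y)$, then
\[
\ip\xi{x_k}\ge F(x_k)-2\delta\ge n^{-52}\n{x_k}.
\]
This inequality passes to convex combinations, so $x_k$ is not $(\delta,\epsilon)$-Goldstein stationary.
\end{proof}

Theorem~\ref{th:main} is consistent with the conditional results of~\cite{AD,Ortho}. The directions of the unsuccessful polls are dense overall, but those polled near a given accumulation point avoid a cone around its inward direction. Combining the theorem with Theorem~\ref{th:upper} gives the complexity of complete polling.

\begin{corollary}\label{cor:tight}
Fix $a\ge300$, and let $\delta=\epsilon=n^{-a}$ and $L_F=R=1$. In the worst case, OrthoMADS with complete polling and no search step first reaches a $(\delta,\epsilon)$-Goldstein stationary point after $2^{2^{n^{\Theta(n)}}}$ iterations.
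\end{corollary}

\section{A lower bound on the frame size}\label{s:floor}

Both examples use frames far smaller than the required accuracy. The safeguard of~\cite{DKRZ} rules this out, and the following variant makes it quantitative. Unlike the scheme in~\cite{DKRZ}, it also stops refining the mesh.

With the notation of Section~\ref{s:upper}, let $\alpha_{\min}=2^{-\ell_*}$. Modify Algorithm 1 by comparing values of $\tilde F$, by taking $t_k=t_0+k$, and by setting $\ell_{k+1}=\min\{\ell_k+1,\ell_*\}$ after a failure. Allow any polling order, and any finite search on $x_0+4^{-\ell_*}\Z^n$. Stop after $W$ consecutive failures at level $\ell_*$.

\begin{theorem}\label{th:floor}
Let Assumptions~\ref{as:lip} and~\ref{as:level} hold, and let $8L_f\varepsilon<\epsilon\,\alpha_{\min}$. The modified algorithm stops within $\kappa^{O(n)}$ iterations at a $(\delta,\epsilon)$-Goldstein stationary point of $F$.
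\end{theorem}
\begin{proof}
The accepted points are distinct lattice points in the set of Assumption~\ref{as:level}. So there are $S\le(2R\,4^{\ell_*}+1)^n$ successes. There are at most $S+\ell_*$ failures at levels below $\ell_*$, and at most $W(S+1)$ at level $\ell_*$. Since $2^{\ell_*}=\kappa^{O(1)}$, the total is $\kappa^{O(n)}$.

Suppose that the last iterate is not $(\delta,\epsilon)$-Goldstein stationary. By Lemma~\ref{l:halton} and the argument for~\eqref{eq:good}, one of the last $W$ polls contains a point that decreases $F$ by at least $\epsilon\alpha_{\min}/4>2L_f\varepsilon$. That poll would have succeeded, a contradiction.
\end{proof}

\section{Conclusion}

The guarantees of OrthoMADS on Lipschitz objectives depend on the polling rule. Dynamic polling can miss Clarke stationarity altogether. Complete polling attains it, at a worst-case cost that is triply exponential in the dimension. A lower bound on the frame size removes both defects, so it is useful even when the lower-level problem is solved exactly.

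Our examples are nonconvex, exploit the arithmetic of the Halton sequence, and require a very large dimension, which we did not try to reduce. They make no claim about randomized directions or model-based search steps. The smallest dimension in which convergence fails, and the complexity on convex objectives, remain open.

\end{document}
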